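# Minimal Valid Inequalities with Few Extra Rows Approximate the Corner Bound for Most Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuts from maximal lattice-free convex sets are derived after the integrality of the nonbasic variables has been dropped from Gomory's corner relaxation. We ask how many rows must be added to make up for this. For a rational corner relaxation with $q$ rows, a group of order $D$ and nonnegative costs, we show that one cut with $q+O(\varepsilon^{-2}\log^4 D)$ extra rows attains a fraction $1-\varepsilon$ of the corner bound, for all but a fraction $\varepsilon$ of the right-hand sides. The number of columns plays no role. There are one-row examples in which a constant fraction of the bound requires $(\log D)^{1-o(1)}$ extra rows for most right-hand sides, and others in which it requires $\exp(\Omega(\log^{1/3}D))$ extra rows for an exceptional one.

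## 1 Introduction

Let (IP) be a mixed integer linear program with rational data, equality constraints and nonnegative variables. Take an optimal simplex tableau of its linear relaxation and keep the $q$ rows whose basic variable is required to be integral. Ignoring the sign restrictions on these variables gives Gomory's *corner relaxation* [15]

$$
x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^q,\qquad s\ge 0,\qquad s_j\in\mathbb Z\ \text{ for } j\in I. \tag{1}
$$

Here $f,r^1,\dots,r^k\in\mathbb Q^q$, and $I$ indexes the integer nonbasic variables. Let $c\ge0$ be the vector of reduced costs. The *corner bound* $v(f)$ is the infimum of $cs$ over (1). It is a lower bound on the integrality gap of (IP). For pure integer programs, it equals this gap for asymptotically almost all feasible right-hand sides [14].

Let $\Lambda$ be the lattice generated by $\mathbb Z^q$ and the vectors $r^j$, $j\in I$. The *group* of (1) is $G:=\Lambda/\mathbb Z^q$, and we denote its order by $D$. If the constraint matrix of (IP) is integral, $D$ is at most the absolute value of the basis determinant. So $\log D$ is polynomial in the number of constraints and the length of their entries, however many variables there are.

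Andersen, Louveaux, Weismantel and Wolsey [2], for $q=2$, and Borozan and Cornuéjols [9], for all $q$, studied the set $R_f(r^1,\dots,r^k)$ obtained from (1) by deleting the conditions $s_j\in\mathbb Z$. Its valid inequalities have a geometric description as intersection cuts [5]. A convex set is *lattice-free* if no integral point lies in its interior. When $f$ is in the interior of a closed convex set $B$, put $\psi_B(r):=\inf\{\lambda>0: f+r/\lambda\in B\}$. The functions $\psi_B$ with $B$ maximal lattice-free are exactly the finite *minimal valid functions* of [9].

**Theorem 1.1.** (Borozan and Cornuéjols [9], Zambelli [24]) *Let $f\in\mathbb Q^q\setminus\mathbb Z^q$ and $r^1,\dots,r^k\in\mathbb Q^q$, and assume $R_f(r^1,\dots,r^k)\neq\emptyset$. An inequality $\sum\gamma_js_j\ge1$ with $\gamma\ge0$ is valid for this set if and only if there is a maximal lattice-free convex set $B\subset\mathbb R^q$, with $f$ in its interior, such that $\psi_B(r^j)\le\gamma_j$ for all $j$.*

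This theory was presented in [9] as a first step toward the corner relaxation itself. We ask how far it reaches. Choose vectors $w^j\in\mathbb Z^t$, with $w^j=0$ for $j\notin I$, and let $W$ be the matrix with these columns. Every solution of (1) extends to a solution of

$$
\begin{pmatrix}x\\ z\end{pmatrix}=\begin{pmatrix}f\\ 0\end{pmatrix}+\sum_{j=1}^k\begin{pmatrix}r^j\\ w^j\end{pmatrix}s_j,\qquad (x,z)\in\mathbb Z^{q+t},\qquad s\ge0. \tag{2}
$$

All the variables $s_j$ in (2) are continuous, so Theorem 1.1 applies. A *cut with $t$ extra rows* is an inequality

$$
\sum_{j=1}^k\psi_B(r^j,w^j)\,s_j\ge1, \tag{3}
$$

where $B\subset\mathbb R^{q+t}$ is a maximal lattice-free convex set with $(f,0)$ in its interior. Such a cut is valid for (1).

With one extra row for each $j\in I$, these cuts describe the convex hull of (1); see Conforti, Cornuéjols and Zambelli [10]. The dimension then grows with the number of columns, which the semi-infinite approach of [9] is designed to avoid. Paat, Schlöter and Weismantel [19], building on Bader, Hildebrand, Weismantel and Zenklusen [4], showed that $O(\sqrt D)$ rows suffice in the pure integer case. Their relaxation is exact and works for all $c$ and $f$. We know of no better general bound in the literature, even if one only asks for a constant fraction of $v(f)$ for most $f$.

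We show that a small loss reduces $\sqrt D$ to a power of $\log D$. Note that $v(f)$ depends only on the class of $f$ modulo $\mathbb Z^q$. We say that a cut *implies* an inequality if every $s\ge0$ that satisfies the cut also satisfies the inequality. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.2.** *Let $r^1,\dots,r^k\in\mathbb Q^q$, $I$ and $c\ge0$ be given, with $D\ge2$, and let $0<\varepsilon,\eta<1$.*

*(i) Let $f^0\in\mathbb Q^q$ satisfy $v(f^0)<\infty$. For all but at most $\eta D$ of the $D$ classes $f\in f^0+G$, either $v(f)=0$ or there is a cut with at most*
$$q+O\!\left(\frac{\log^4D}{\varepsilon\eta}\right)$$
*extra rows that implies $cs\ge(1-\varepsilon)v(f)$.*

*(ii) Assume that $v(r^j)\le\kappa c_j$ for all $j\in I$, where $\kappa\ge1$. Then for every $f\in\mathbb Q^q$ with $0<v(f)<\infty$ there is a cut with at most $q+O(\kappa\varepsilon^{-1}\log^4D)$ extra rows that implies $cs\ge(1-\varepsilon)v(f)$.*

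The hypothesis in (ii) says that one unit of an integer variable can be cancelled modulo $\mathbb Z^q$ at no more than $\kappa$ times its cost. In both parts the extra rows depend on $c$ and on the size of $v(f)$.

Together with Gomory's argument from [14], part (i) gives a statement about pure integer programs themselves. For most right-hand sides, one minimal valid inequality, in a dimension polylogarithmic in the basis determinant, closes nearly all of the integrality gap (Corollary 3.4).

Our second theorem shows that a power of $\log D$ is needed, and that the exceptional right-hand sides in (i) cannot be removed. Both facts persist when all cuts are used together. Let $u_t(f)$ be the infimum of $cs$ over the points $s\ge0$ that satisfy every cut with at most $t$ extra rows.

**Theorem 1.3.** *In both parts, $q=1$ and all variables are integer.*

*(i) For every sufficiently large prime $D$ there are columns with a group of order $D$, and costs, such that all but at most $\sqrt D$ classes $f\in G$ satisfy $v(f)>0$ and*
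$$u_t(f)\le O\!\left(\frac{t\log^3(2t)}{\log D}\right)v(f)\qquad\text{for all } t\ge1 .$$

*(ii) There is a constant $\gamma>0$ with the following property. For infinitely many $D$ there are columns with a group of order $D$, costs, and a class $f\in G$ with $v(f)>0$, such that $u_t(f)\le v(f)/t$ for $t=\lfloor\exp(\gamma\log^{1/3}D)\rfloor$.*

Earlier work restores the integrality of nonbasic variables by lifting a lattice-free set in the space of the original rows (Balas and Jeroslow [6], Dey and Wolsey [11]). Basu and Molinaro [7] characterized the split cuts for (1) through a geometric lifting. Averkov, Basu and Paat [3] studied approximation by simple lattice-free sets when all nonbasic variables are continuous. Bodur, Del Pia, Dey and Molinaro [8] bounded the strength of low-dimensional lattice-free cuts for packing and covering problems.

Our proofs borrow several tools. Lemma 2.2 adapts the unique neighbor argument for expander codes [22] and its use in recovering sparse nonnegative vectors [17]. Its simplest case is in the spirit of the logarithmic formulations of [23]. Lemma 3.1 is a version of Bogolyubov's method, with high convolution powers as in [21] and sampling of characters as in [1]. Lemma 4.2 combines the polynomials of Frankl and Wilson [13] with the rank bound of Haemers [16], as in [18].

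Sections 2 and 3 contain the proof of Theorem 1.2, and Section 4 that of Theorem 1.3.

## 2 Extra Rows

Let $v^W(f)$ be the infimum of $cs$ over (2). Then $v^W(f)\le v(f)$, and $v^W(f)$ also depends only on the class of $f$ modulo $\mathbb Z^q$.

**Lemma 2.1.** *Let $W$ have $t$ rows. If $v(f)<\infty$ and $v^W(f)\ge\rho>0$, then some cut with $t$ extra rows implies $cs\ge\rho$.*

*Proof.* System (2) is feasible because (1) is, and $f\notin\mathbb Z^q$ because $v^W(f)>0$. The inequality $\sum(c_j/\rho)s_j\ge1$ is valid for (2). Theorem 1.1, applied in dimension $q+t$, gives a set $B$ with $\psi_B(r^j,w^j)\le c_j/\rho$ for all $j$. □

Once $B$ is known, $W$ may be forgotten. Replacing the coefficient of $s_j$, $j\in I$, by $\inf\{\psi_B((r^j,0)+z):z\in\mathbb Z^{q+t}\}$ keeps (3) valid [6] and can only strengthen it. The resulting cut is computed column by column from the original tableau.

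Our task is thus to find $W$ with few rows and $v^W(f)$ close to $v(f)$. We treat expensive and cheap variables differently. In a solution of small cost the expensive variables have a small sum, and then few rows force all of them to be integral.

**Lemma 2.2.** *Let $n$ and $L$ be positive integers. There is a $0,1$ matrix $U$ with $n$ columns and $32L\lceil\log_2 2n\rceil$ rows such that every $Y\in\mathbb R^n_+$ with $\sum Y_i\le L$ and $UY$ integral is itself integral.*

*Proof.* Let $a:=\lceil\log_2 2n\rceil$ and divide the rows into $a$ blocks of $32L$ rows. Each column receives a single 1 in each block, in a uniformly and independently chosen position. For a set $S$ of columns, let $N(S)$ be the set of rows having a 1 in some column of $S$.

**Claim:** With positive probability, $|N(S)|>a|S|/2$ whenever $1\le|S|\le2L$.

Fix $S$ of size $\ell\le2L$ and reveal its $a\ell$ choices one at a time. Whatever the earlier choices are, the next one repeats a row with probability at most $\ell/(32L)\le1/16$. If $|N(S)|\le a\ell/2$, there are at least $a\ell/2$ repetitions. This has probability at most $2^{a\ell}16^{-a\ell/2}\le(2n)^{-\ell}$. The sum over all $S$ is at most $\sum_{\ell=1}^{2L}2^{-\ell}<1$, which proves the claim.

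Fix $U$ as in the claim and let $Y$ be as in the statement. The entries of $UY$ are nonnegative integers with sum at most $aL$, so at most $aL$ of them are nonzero. By the claim, the support of $Y$ has fewer than $2L$ elements.

Suppose that the set $S$ of fractional coordinates of $Y$ is nonempty. Its columns contain $a|S|$ ones, spread over more than $a|S|/2$ rows. Some row therefore contains exactly one of them. The corresponding entry of $UY$ is fractional, a contradiction. □

The cheap variables can have a sum of order $D$, so Lemma 2.2 does not help with them. The next example suggests what to do instead.

**Example 2.3.** *Let $q=1$, let $D$ be prime and let $a,h$ be integers with $ah\equiv1 \pmod D$. For $j=1,\dots,D-1$, let $r^j$ be the fractional part of $aj/D$, let $c_j=j$, and let $s_j$ be integer. If $f=-am/D$ with $0<m<D$, then $v(f)=m$. The single extra row $w^j:=hr^j-j/D$ is enough. Indeed $hx-z=hf+\sum js_j/D$, so (2) forces $\sum js_j\in m+D\mathbb Z$, and $v^W(f)=m$.*

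Here a multiple of the row makes every cheap column small modulo 1. We will see that there are always $O(\log D)$ such combinations of rows that together retain enough information about the cheap columns.

## 3 Approximating the corner bound

Throughout this section $D\ge2$. For $g\in G$, define

$$
d(g):=\min\Big\{\sum_{j\in I}c_js_j:\ s\in\mathbb Z_+^I,\ \ \sum_{j\in I}r^js_j\in g\Big\}.
$$

The minimum exists because $G$ is generated by these columns and we may restrict to $s_j<D$. The function $d$ is nonnegative and subadditive, and $d(0)=0$. It need not be symmetric. Adding solutions shows that

$$
v(f-g)\le v(f)+d(g)\qquad\text{for all } f\in\mathbb Q^q,\ g\in G. \tag{4}
$$

For $\alpha\in\mathbb R$, let $\langle\alpha\rangle$ be the number in $[-\frac12,\frac12)$ congruent to $\alpha$ modulo 1. If $h\in\mathbb Z^q$ and $g\in G$, then $\langle hg\rangle$ is well defined. Every character of $G$ has the form $g\mapsto\exp(2\pi i\,hg)$ with $h\in\mathbb Z^q$.

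**Lemma 3.1.** *Let $\sigma>0$ and set*
$$m:=\lceil\log_2D\rceil+2,\qquad \lambda:=\frac{\ln(16D^m)}{\sigma},\qquad \ell:=\lceil64\ln D\rceil .$$
*There are $h^1,\dots,h^\ell\in\mathbb Z^q$ and a random element $y$ of $G$, always satisfying $d(y)\le\sigma$, such that:*

*(a) $|\langle h^ig\rangle|\le\lambda\, d(g)$ for all $i$ and all $g\in G$;*

*(b) if $e\in G$ and $|\langle h^ie\rangle|\le\frac1{30}$ for all $i$, then $\Pr[d(y+e)\le\sigma]\ge\frac12$.*

*Proof.* Let $\mu$ be the probability distribution on $G$ proportional to $\exp(-\lambda d(g))$. Since $d(0)=0$, we have $\mu(g)\le\exp(-\lambda d(g))$. For a character $\chi$, put $\hat\mu(\chi):=\sum_g\mu(g)\chi(g)$. Let $\Gamma$ be the set of characters with $|\hat\mu(\chi)|\ge\frac12$.

**Claim 1:** If $h$ represents a character $\chi\in\Gamma$, then $|\langle hg\rangle|\le\lambda d(g)$ for all $g\in G$.

By subadditivity, $\mu(g'+g)\ge\exp(-\lambda d(g))\,\mu(g')$ for all $g'$. So the positive parts of the numbers $\mu(g')-\mu(g'+g)$ sum to at most $\lambda d(g)$. The numbers themselves sum to zero. Hence

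$$
|1-\chi(g)|\,|\hat\mu(\chi)|\le\sum_{g'}|\mu(g')-\mu(g'+g)|\le2\lambda d(g).
$$

The claim follows because $|1-\chi(g)|\ge4|\langle hg\rangle|$.

Let $\nu$ be the distribution of the sum of $m$ independent samples from $\mu$. Let $\varphi:=\nu/\|\nu\|$, where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^G$, and let $T:=\{g:d(g)\le\sigma\}$. Subadditivity gives $\nu(g)\le D^{m-1}\exp(-\lambda d(g))$, and $\|\nu\|\ge D^{-1/2}$. Thus $\varphi(g)\le D^{-1/2}/16$ for $g\notin T$, and

$$
\|\varphi\,\mathbf 1_{G\setminus T}\|\le\tfrac1{16}. \tag{5}
$$

Let $P$ be the probability distribution on the characters proportional to $|\hat\mu(\chi)|^{2m}$. The trivial character has $\hat\mu=1$, so the characters outside $\Gamma$ have total probability at most $D4^{-m}\le\frac1{32}$. By Parseval's identity,

$$
K(e):=\sum_g\varphi(g)\varphi(g+e)=\sum_\chi P(\chi)\,\mathrm{Re}\,\chi(e). \tag{6}
$$

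**Claim 2:** There are $h^1,\dots,h^\ell$, representing characters in $\Gamma$, such that every $e$ with $K(e)<\frac78$ has $|\langle h^ie\rangle|>\frac1{30}$ for some $i$.

Fix $e$ with $K(e)<\frac78$. Let $\Gamma_e$ consist of the characters in $\Gamma$ whose representatives satisfy $|\langle he\rangle|>\frac1{30}$. On $\Gamma\setminus\Gamma_e$ we have $1-\mathrm{Re}\,\chi(e)\le2\pi^2/900<\frac1{32}$. By (6),

$$
\tfrac18<\sum_\chi P(\chi)\big(1-\mathrm{Re}\,\chi(e)\big)\le2P(\Gamma_e)+\tfrac2{32}+\tfrac1{32}.
$$

So $P(\Gamma_e)>\frac1{64}$. Draw $\ell$ characters independently from $P$ conditioned on $\Gamma$. They all miss $\Gamma_e$ with probability less than $\exp(-\ell/64)\le1/D$. A union bound over $e$ proves the claim.

These vectors satisfy (a) by Claim 1. Let $y$ be distributed on $T$ proportionally to $\varphi^2$. If $e$ is as in (b), then $K(e)\ge\frac78$ by Claim 2. Put $T_e:=\{g\in T:g+e\in T\}$. In the sum defining $K(e)$, every term has $g\in T_e$, or $g\notin T$, or $g+e\notin T$. The Cauchy–Schwarz inequality and (5) give

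$$
\tfrac78\le K(e)\le\|\varphi\,\mathbf 1_{T_e}\|+\tfrac1{16}+\tfrac1{16}.
$$

Therefore $\Pr[y\in T_e]\ge\|\varphi\,\mathbf 1_{T_e}\|^2\ge\frac9{16}$. □

We now round a solution of (2). The rounding changes the right-hand side. The point of the next lemma is that the distribution of this change can be taken to be the same for all $f$.

**Lemma 3.2.** *Let $\rho>0$, $0<\beta\le1$ and $\sigma:=\beta\rho$. There are a matrix $W$ with at most $q+O(\beta^{-1}\log^4D)$ rows and a random element $y$ of $G$, always satisfying $d(y)\le\sigma$, such that for every $f\in\mathbb Q^q$,*
$$
v^W(f)<\rho\quad\Longrightarrow\quad\Pr[\,v(f-y)<\rho+\sigma\,]\ge\tfrac12 .
$$

*Proof.* Take $\lambda$, $h^1,\dots,h^\ell$ and $y$ from Lemma 3.1. Set

$$
\delta:=\frac1{30\ell\lambda},\qquad L:=\lceil\rho/\delta\rceil=O(\beta^{-1}\log^3D).
$$

Call $g\in G$ *cheap* if $d(g)\le\delta$ and *expensive* otherwise. Let $g_j\in G$ be the class of $r^j$, for $j\in I$. The matrix $W$ has three groups of rows, whose entries in column $j\in I$ are as follows.

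1. The $q$ numbers $b^ir^j$, where $b^1,\dots,b^q$ is a basis of the dual lattice of $\Lambda$.
2. The $\ell$ numbers $h^ir^j-\langle h^ig_j\rangle$.
3. Column $g_j$ of $U$ if $g_j$ is expensive, and zero otherwise. Here $U$ is the matrix of Lemma 2.2 for $n=D$ and $L$, with columns indexed by $G$.

All these entries are integers, and the number of rows is $q+\ell+32L\lceil\log_22D\rceil$.

Suppose $v^W(f)<\rho$, and let $s$ be a solution of (2) with $cs<\rho$. Put

$$
u:=\sum_{j\in I}r^js_j,\qquad Y_g:=\sum_{j\in I:\ g_j=g}s_j .
$$

Since $d(g_j)\le c_j$, we have

$$
\sum_gd(g)Y_g\le\sum_{j\in I}c_js_j<\rho. \tag{7}
$$

The first group of rows shows that $u\in\Lambda$, so $u$ defines an element of $G$. The second shows that

$$
h^iu\equiv\sum_g\langle h^ig\rangle Y_g\pmod 1\qquad\text{for } i=1,\dots,\ell. \tag{8}
$$

By (7), the numbers $Y_g$ with $g$ expensive sum to at most $L$. The third group of rows and Lemma 2.2 show that they are integers.

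Now minimize $\sum d(g)Y'_g$ over nonnegative vectors $Y'$ indexed by the cheap elements, subject to

$$
\sum_{g\text{ cheap}}\langle h^ig\rangle Y'_g=\sum_{g\text{ cheap}}\langle h^ig\rangle Y_g\qquad\text{for } i=1,\dots,\ell .
$$

This linear program is feasible and bounded. It has an optimal solution $Y'$ with at most $\ell$ nonzero entries. Define two elements of $G$ by

$$
\bar g:=\sum_{g\text{ expensive}}Y_g\,g+\sum_{g\text{ cheap}}\lfloor Y'_g\rfloor\, g,\qquad e:=u-\bar g .
$$

By subadditivity and (7), $d(\bar g)\le\sum_{j\in I}c_js_j$. Replace the coordinates of $s$ in $I$ by an integral vector that attains $d(\bar g)$, and keep the other coordinates. The result solves (1) for the right-hand side $f+e$ and costs no more than $s$. Hence $v(f+e)<\rho$.

By (8) and the choice of $Y'$,

$$
h^ie\equiv\sum_{g\text{ cheap}}\langle h^ig\rangle\big(Y'_g-\lfloor Y'_g\rfloor\big)\pmod 1 .
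$$

This sum has at most $\ell$ nonzero terms, and each has absolute value at most $\lambda\delta$ by Lemma 3.1(a). Thus $|\langle h^ie\rangle|\le\frac1{30}$ for all $i$. By Lemma 3.1(b), $d(y+e)\le\sigma$ with probability at least $\frac12$. In that event (4) gives

$$
v(f-y)\le v(f+e)+d(y+e)<\rho+\sigma. \qquad\square
$$

### 3.1 Most right-hand sides

Let $F:=f^0+G$, a set of $D$ classes modulo $\mathbb Z^q$. By (4), $v$ is finite on $F$. The next lemma bounds the number of classes on which (2) errs at level $\rho$ by the number of classes whose value lies just above $\rho$.

**Lemma 3.3.** *For $\rho$, $\sigma$ and $W$ as in Lemma 3.2,*
$$
\big|\{f\in F: v^W(f)<\rho\le v(f)\}\big|\ \le\ 2\,\big|\{f\in F:\rho\le v(f)<\rho+\sigma\}\big| .
$$

*Proof.* For each value of $y$, the map $f\mapsto f-y$ permutes $F$. Therefore

$$
\sum_{f\in F}\Pr[\,v(f-y)<\rho+\sigma\,]=\big|\{f\in F:v(f)<\rho+\sigma\}\big| .
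$$

A class with $v(f)<\rho$ contributes 1 to the left side, by (4). A class with $v^W(f)<\rho\le v(f)$ contributes at least $\frac12$, by Lemma 3.2. Subtract the number of classes with $v(f)<\rho$ from both sides. □

*Proof of Theorem 1.2(i).* Let $N:=\lceil2/\eta\rceil$ and $\beta:=\varepsilon/N$. For $i\in\mathbb Z$, put $\rho_i:=(1+\beta)^i$, and let $W_i$ be the matrix of Lemma 3.2 for $\rho_i$ and $\beta$. It has at most $q+O((\varepsilon\eta)^{-1}\log^4D)$ rows.

The sets $S_i:=\{f\in F:\rho_i\le v(f)<\rho_{i+1}\}$ are disjoint. So there is a residue class $Q\subset\mathbb Z$ modulo $N$ with $\sum_{i\in Q}|S_i|\le D/N$. Call $f$ *exceptional* if $v^{W_i}(f)<\rho_i\le v(f)$ for some $i\in Q$. By Lemma 3.3, at most $2D/N\le\eta D$ classes are exceptional.

Let $f$ be any other class with $v(f)>0$, and let $i$ be the largest element of $Q$ with $\rho_i\le v(f)$. Then

$$
v^{W_i}(f)\ge\rho_i>(1+\beta)^{-N}v(f)\ge\exp(-\varepsilon)\,v(f)\ge(1-\varepsilon)v(f).
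$$

Lemma 2.1 provides the cut. □

**Corollary 3.4.** *Let $A\in\mathbb Z^{m\times n}$ have rank $m$, and consider the pure integer programs $\min\{\tilde cx:Ax=b,\ x\in\mathbb Z^n_+\}$ for a fixed $\tilde c$. Let $A_0$ be a basis matrix with nonnegative reduced costs and $\Delta:=|\det A_0|\ge2$. Let $0<\varepsilon,\eta<1$. Choose $b$ uniformly among the vectors of $A\mathbb Z^n$ with $A_0^{-1}b\in[0,M)^m$, where $M$ is an integer.*

*With probability at least $1-\eta-o(1)$ as $M\to\infty$, the program is feasible and either its integrality gap is zero or one cut closes a fraction $1-\varepsilon$ of the gap. This cut comes from a maximal lattice-free convex set of dimension $O((\varepsilon\eta)^{-1}\log^4\Delta)$.*

*Proof.* Here $f=A_0^{-1}b$, $\Lambda=A_0^{-1}A\mathbb Z^n$ and $D\le\Delta$. The basis is optimal because $f\ge0$. Each class of $G$ has $M^m$ representatives in $[0,M)^m$, so the class of $f$ is uniform in $G$.

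System (1) has an optimal solution with $s_j<D$ for all $j$. If every $f_i$ exceeds a constant depending only on $A$, this solution has $x\ge0$. This happens with probability $1-o(1)$, and then the program is feasible with integrality gap $v(f)$. If $D=1$, this gap is zero.

Assume $D\ge2$. By the Smith normal form, a unimodular change of the variables $x$ in (1) turns $\Lambda$ into $\frac1{n_1}\mathbb Z\times\dots\times\frac1{n_m}\mathbb Z$ with $n_1\cdots n_m=D$. A row with $n_i=1$ has integral data and holds for every integral $s$. Deleting these rows changes neither $G$ nor $v$, and leaves $q\le\log_2D$ rows. Now apply Theorem 1.2(i) with $f^0=0$. □

### 3.2 All right-hand sides when columns can be cancelled

*Proof of Theorem 1.2(ii).* The function $v$ is subadditive, since solutions of (1) can be added. The hypothesis therefore gives $v(g)\le\kappa\,d(g)$ for all $g\in G$.

Apply Lemma 3.2 with $\rho:=(1-\varepsilon)v(f)$ and $\beta:=\varepsilon/(1+\kappa)$. Suppose $v^W(f)<\rho$. Then some $y\in G$ has $d(y)\le\sigma$ and $v(f-y)<\rho+\sigma$. It follows that

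$$
v(f)\le v(f-y)+v(y)<\rho+(1+\kappa)\sigma=(1-\varepsilon^2)\,v(f),
$$

which is impossible. So $v^W(f)\ge\rho$, and Lemma 2.1 provides the cut. □

## 4 Lower bounds

We use only two properties of a cut (3): its coefficients are nonnegative, and it is valid for (2). By appending zero rows, we may assume that $W$ has exactly $t$ rows.

### 4.1 Typical right-hand sides

The *lattice width* of a convex body is the minimum of its width over the nonzero linear forms that are integral on the lattice. We use the flatness theorem in the following form.

**Theorem 4.1.** (Reis and Rothvoss [20]) *There is a constant $C$ such that, for every full-rank lattice in $\mathbb R^n$, a convex body of lattice width at least $Cn\log^3(2n)$ meets every translate of the lattice.*

*Proof of Theorem 1.3(i).* Let $k:=\lceil8\ln D\rceil$. Choose $r^1,\dots,r^k$ uniformly and independently from $\{0,\frac1D,\dots,\frac{D-1}D\}$. For an integer $h$ not divisible by $D$, each event $|\langle hr^j\rangle|\ge\frac15$ has probability at least $\frac12$ when $D$ is large. By Hoeffding's inequality [12], the probability that at most $k/4$ of these events occur is at most $\exp(-k/8)\le1/D$. So we can fix the columns in such a way that

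$$
\text{for every } h\not\equiv0 \pmod D,\ \text{ more than } k/4 \text{ indices } j \text{ have } |\langle hr^j\rangle|\ge\tfrac15. \tag{9}
$$

The group has order $D$. Let all costs equal 1. The number of vectors $s\in\mathbb Z^k_+$ with $\sum s_j\le k/100$ is at most

$$
100^{k/100}\sum_{s\in\mathbb Z_+^k}100^{-\sum s_j}=100^{k/100}(100/99)^k\le\exp(0.057k)\le\sqrt D
$$

for large $D$. Thus $v(f)>k/100$ for all but $\sqrt D$ classes $f\in G$. Fix such an $f$. Let $\sum\gamma_js_j\ge1$ be a cut with at most $t$ extra rows, and put $\omega:=5C(t+1)\log^3(2t+2)$.

**Claim:** More than $k/4$ of the coefficients $\gamma_j$ are at least $1/\omega$.

Otherwise $J:=\{j:\gamma_j<1/\omega\}$ has at least $3k/4$ elements, so it meets each of the index sets in (9). Let $P$ be the convex hull of $0$ and the points $(r^j,w^j)$, $j\in J$, and let $V$ be its linear span.

By (9) with $h=1$, some $r^j$ with $j\in J$ generates $G$. So (1) has a solution supported on $J$. Consequently the integral points of $(f,0)+V$ form a translate of the lattice $\mathbb Z^{1+t}\cap V$, which has full rank in $V$.

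A nonzero linear form on $V$ that is integral on this lattice is the restriction of a vector $(h,h')\in\mathbb Z\times\mathbb Z^t$. If $D$ does not divide $h$, then (9) gives $j\in J$ with $|hr^j+h'w^j|\ge\frac15$. If $D$ divides $h$, the numbers $hr^j+h'w^j$, $j\in J$, are integers and are not all zero. Hence $P$ has lattice width at least $\frac15$.

By Theorem 4.1, $(f,0)+\omega P$ contains an integral point. So (2) has a solution supported on $J$ with $\sum s_j\le\omega$. This solution violates the cut, a contradiction that proves the claim.

By the claim, the point with all coordinates equal to $4\omega/k$ satisfies every cut with at most $t$ extra rows. Therefore $u_t(f)\le4\omega\le(400\,\omega/k)\,v(f)$. □

### 4.2 Exceptional right-hand sides

Let $p$ be a prime and $n:=4p$. Let $X$ be the family of subsets of $\{1,\dots,n\}$ of size $2p-1$, and let $N:=|X|$. For $S\in X$, put

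$$
J_S:=\{T\in X:\ |S\cap T|=p-1\}.
$$

**Lemma 4.2.** *Let a vector $z^T\in\mathbb Z^\ell$ be given for each $T\in X$, where $\ell<(27/16)^p/(8p+2)$. Then there are $S\in X$ and coefficients $\lambda_T\in\{0,\dots,p-1\}$ such that*
$$z^S+\sum_{T\in J_S}\lambda_Tz^T\equiv0\pmod p .$$

*Proof.* Suppose not, and work over the field with $p$ elements. For each $S$ there is a linear form $\phi_S$ that equals 1 at $z^S$ and vanishes at $z^T$ for all $T\in J_S$. The matrix $\Phi_{S,T}:=\phi_S(z^T)$ has rank at most $\ell$.

Define a second matrix by $\Psi_{S,T}:=\prod_{i=0}^{p-2}(|S\cap T|-i)$. This entry is nonzero exactly when $|S\cap T|\equiv p-1\pmod p$, that is, when $T=S$ or $T\in J_S$. Each row of $\Psi$ is a multilinear polynomial of degree less than $p$ in the incidence vector of $T$. So the rank of $\Psi$ is at most

$$
\sum_{i<p}\binom ni\le3^p\sum_{i=0}^n\binom ni3^{-i}=(256/27)^p .
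$$

The entrywise product of $\Phi$ and $\Psi$ is a nonsingular diagonal matrix, and its rank is at most the product of their ranks. Thus $N\le\ell\,(256/27)^p$. But $N=\binom{4p}{2p-1}\ge16^p/(8p+2)$, a contradiction. □

We next build vectors whose cone contains integral points that are not nonnegative integer combinations of them. Fix a bijection $\tau:X\to\{1,\dots,N\}$. Write $T_1,\dots,T_n$ for the incidence vector of $T\in X$, and put $T_0:=1$. Let $a^T\in\mathbb Z^m$ be the vector with entries

$$
T_iT_j\,\tau(T)^l,\qquad0\le i\le j\le n,\quad l\in\{0,1,2\}.
$$

Here $m=3\binom{n+2}2=O(p^2)$, and all entries lie in $[0,N^2]$. Let $H$ be the set of *integral* vectors of the form

$$
b=\frac1p\Big(a^S+\sum_{T\in J_S}\lambda_Ta^T\Big),\qquad S\in X,\quad\lambda_T\in\{0,\dots,p-1\}. \tag{10}
$$

Their entries lie in $[0,N^3]$.

**Lemma 4.3.** *No vector of $H$ is a nonnegative integer combination of the vectors $a^T$, $T\in X$.*

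*Proof.* Let $b$ be as in (10). By the choice of the entries of $a^T$, there are linear forms $\alpha$ and $\beta$ on $\mathbb R^m$ such that, for all $T\in X$,

$$
\alpha(a^T)=|S\cap T|-p+1,\qquad\beta(a^T)=\alpha(a^T)^2\,\big(\tau(T)-\tau(S)\big)^2 .
$$

We have $\alpha(a^S)=p$, and $\alpha(a^T)=0$ exactly when $T\in J_S$. Hence $\alpha(b)=1$ and $\beta(b)=0$.

Suppose $b=\sum s_Ta^T$ with $s\ge0$. The value $\beta(a^T)$ is zero on $J_S\cup\{S\}$ and positive elsewhere, so $s$ is supported on this set. Applying $\alpha$ gives $ps_S=1$. Thus $s$ is not integral. □

*Proof of Theorem 1.3(ii).* Let $p$ be large enough that $m+(3/2)^p<(27/16)^p/(8p+2)$. Lemma 4.2, applied to the vectors $a^T$, shows that $H\ne\emptyset$. Put

$$
M:=N^5,\qquad D:=M^{2m+1},\qquad[a]:=\sum_{i=1}^ma_iM^{-i}\quad\text{for } a\in\mathbb R^m .
$$

Integral vectors with entries in $[0,M)$ are determined by the class of $[a]$ modulo 1. Also $|H|\le M^m$. Consider the one-row corner relaxation

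$$
x=-\frac1D+\sum_{T\in X}[a^T]\,s_T+\sum_{b\in H}\Big(\frac1D-[b]\Big)s_b, \tag{11}
$$

with all variables integer, and with costs $c_T:=1$ and $c_b:=M^{-m}$. All coefficients are multiples of $1/D$. The integer $1-D[b]$ is congruent to 1 modulo $M$, so it is coprime to $D$. Hence the group has order $D$ and contains the class of $f=-1/D$.

**Claim 1:** $v(f)\ge N^3$.

Suppose an integral solution costs less than $N^3$. Multiplying (11) by $M^m$ shows that $\sum_bs_b\equiv1\pmod{M^{m+1}}$. The bound on the cost gives $\sum_bs_b<M^{m+1}$. So $s_b=1$ for one $b\in H$, and the other variables indexed by $H$ vanish.

The vector $a:=\sum s_Ta^T$ has entries less than $N^3N^2=M$, and (11) says that $[a]-[b]$ is an integer. Thus $a=b$, contradicting Lemma 4.3.

**Claim 2:** If $t\le(3/2)^p$, then $u_t(f)\le N+1$.

Let $W$ have $t$ rows. Apply Lemma 4.2 to the vectors $(a^T,w^T)\in\mathbb Z^{m+t}$, and let $b$ be given by (10) for the resulting $S$ and $\lambda$. Then $b$ is integral, so $b\in H$. Set

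$$
s_S:=\frac1p,\qquad s_T:=\frac{\lambda_T}p\ \text{ for } T\in J_S,\qquad s_b:=1,
$$

and set all other variables to zero. Then (11) holds with $x=0$, and $Ws$ is integral. So (2) has a solution in which every $s_j$ lies in $[0,1]$.

Cuts have nonnegative coefficients. Therefore the all-ones vector satisfies every cut with at most $t$ extra rows. Its cost is $N+|H|M^{-m}\le N+1$, which proves the claim.

Finally, $\log D=5(2m+1)\log N=O(p^3)$. For a suitable constant $\gamma>0$, the number $t=\lfloor\exp(\gamma\log^{1/3}D)\rfloor$ is at most $(3/2)^p$, and hence at most $N$. The two claims give

$$
\frac{u_t(f)}{v(f)}\le\frac{N+1}{N^3}\le\frac1t .
$$

Letting $p$ grow gives infinitely many values of $D$. □

## 5 Conclusion

For most right-hand sides, the minimal valid functions of [9] recover nearly all of the corner bound once $q$ rows and a number of rows polylogarithmic in $D$ are added. In this approximate sense, few rows can replace the integrality of arbitrarily many nonbasic variables. The same is true for every right-hand side when the integer columns can be cancelled at comparable cost, and it is false for every right-hand side in general.

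Our results concern existence, and we do not give an efficient way to compute the lattice-free set. For fixed $q$, $\varepsilon$ and $\eta$, the best exponent of $\log D$ in Theorem 1.2(i) lies between 1 and 4. We do not know whether a polylogarithmic bound holds there with $\varepsilon=0$. For the worst right-hand side of a pure integer problem, the number of extra rows needed lies between $\exp(\Omega(\log^{1/3}D))$ and the bound $O(\sqrt D)$ of [19].

## References

[1] D. Aharonov and O. Regev, Lattice problems in NP ∩ coNP, *Journal of the ACM 52* (2005) 749–765.

[2] K. Andersen, Q. Louveaux, R. Weismantel and L.A. Wolsey, Inequalities from two rows of a simplex tableau, *Proceedings of IPCO XII* (2007) 1–15.

[3] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization 28* (2018) 904–929.

[4] J. Bader, R. Hildebrand, R. Weismantel and R. Zenklusen, Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix, *Mathematical Programming 169* (2018) 565–584.

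[5] E. Balas, Intersection cuts – a new type of cutting planes for integer programming, *Operations Research 19* (1971) 19–39.

[6] E. Balas and R.G. Jeroslow, Strengthening cuts for mixed integer programs, *European Journal of Operational Research 4* (1980) 224–234.

[7] A. Basu and M. Molinaro, Characterization of the split closure via geometric lifting, *European Journal of Operational Research 243* (2015) 745–751.

[8] M. Bodur, A. Del Pia, S.S. Dey and M. Molinaro, Lower bounds on the lattice-free rank for packing and covering integer programs, *SIAM Journal on Optimization 29* (2019) 55–76.

[9] V. Borozan and G. Cornuéjols, Minimal valid inequalities for integer constraints, *Mathematics of Operations Research 34* (2009) 538–546.

[10] M. Conforti, G. Cornuéjols and G. Zambelli, Equivalence between intersection cuts and the corner polyhedron, *Operations Research Letters 38* (2010) 153–155.

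[11] S.S. Dey and L.A. Wolsey, Two row mixed-integer cuts via lifting, *Mathematical Programming 124* (2010) 143–174.

[12] D.P. Dubhashi and A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press (2009).

[13] P. Frankl and R.M. Wilson, Intersection theorems with geometric consequences, *Combinatorica 1* (1981) 357–368.

[14] R.E. Gomory, On the relation between integer and noninteger solutions to linear programs, *Proceedings of the National Academy of Sciences 53* (1965) 260–265.

[15] R.E. Gomory, Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications 2* (1969) 451–558.

[16] W. Haemers, On some problems of Lovász concerning the Shannon capacity of a graph, *IEEE Transactions on Information Theory 25* (1979) 231–232.

[17] M.A. Khajehnejad, A.G. Dimakis, W. Xu and B. Hassibi, Sparse recovery of nonnegative signals with minimal expansion, *IEEE Transactions on Signal Processing 59* (2011) 196–208.

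[18] E. Lubetzky and U. Stav, Nonlinear index coding outperforming the linear optimum, *IEEE Transactions on Information Theory 55* (2009) 3544–3551.

[19] J. Paat, M. Schlöter and R. Weismantel, The integrality number of an integer program, *Mathematical Programming 192* (2022) 271–291.

[20] V. Reis and T. Rothvoss, The subspace flatness conjecture and faster integer programming, *Proceedings of FOCS* (2023) 974–988.

[21] T. Sanders, On the Bogolyubov–Ruzsa lemma, *Analysis & PDE 5* (2012) 627–655.

[22] M. Sipser and D.A. Spielman, Expander codes, *IEEE Transactions on Information Theory 42* (1996) 1710–1722.

[23] J.P. Vielma and G.L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, *Mathematical Programming 128* (2011) 49–72.

[24] G. Zambelli, On degenerate multi-row Gomory cuts, *Operations Research Letters 37* (2009) 21–22.
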